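\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bayes}{\mathcal B}
\newcommand{\Vopt}{\mathcal V^{\star}}

\title{An Embedding Does Not Guarantee Efficient Decoding\\
of the Structured SVM: An Inference Lower Bound and\\
Constant-Call Links for Median Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fei and Luo showed that argmax can decode the structured support vector machine incorrectly even when the surrogate embeds the task metric.
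They asked whether a calibrated link can repair prediction while keeping inference efficient.
We prove that in general it cannot.
There are embedded metrics on $k$ outputs for which every randomized decoder making $o(\sqrt k)$ inference calls incurs $2-o(1)$ times the Bayes risk at some exact surrogate minimizer.
Both quantities are sharp for these metrics: one argmax call guarantees the factor two, and $5\sqrt k$ calls compute a calibrated link.
The lower bound is exponential in the bit length of an output.
Even with circuits for the scores and for inference in hand, no polynomial-time decoder achieves a factor $2-\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$.
For trees and median metrics the answer is positive.
Exactly two calls are needed on every branching tree, and four calls suffice on every median metric that has a Fisher consistent decoder at all.
These links are explicit and satisfy linear regret bounds with absolute constants.
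\end{abstract}

\section{Introduction}

Let $L$ be a metric on a finite output space $\Y$.
The structured support vector machine (SSVM) \citep{taskar,tsochantaridis} learns a score vector $v\in\R^{\Y}$ by minimizing
\begin{equation}
  S_M(v,y)=\max_{z\in\Y}\bigl\{L(y,z)+v_z-v_y\bigr\}.
  \label{eq:ssvm}
\end{equation}
In structured problems $\Y$ is too large to list.
The vector $v$ is then accessed through \emph{loss-augmented inference}, which solves the maximization in \eqref{eq:ssvm}, and through plain inference, which returns an element of $\argmax v$.

Nowak-Vila, Rudi, and Bach \citep{nowak} proved that the SSVM embeds every tree metric up to a factor of two.
By the theory of polyhedral surrogates, an embedding always comes with a calibrated link from scores to outputs \citep{finocchiaro}.
Fei and Luo \citep{feiluo} showed that this link cannot in general be argmax: among trees, argmax is Fisher consistent only for paths.
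Their closing section asks for explicit calibrated links on tree and median-type metrics that keep the efficiency of loss-augmented inference.
The general construction does not answer this, because it takes the whole score vector as input.

This paper determines how far such a repair can go.
On trees and median metrics, a constant number of inference calls achieves consistency whenever any decoder does.
For embedded metrics in general, a calibrated link exists but may be out of reach, and efficient decoders cannot even improve the worst-case guarantee of argmax.

With $k=|\Y|$, the results are as follows.
\begin{enumerate}[leftmargin=2.2em]
  \item We construct embedded metrics on which a calibrated link can be computed with $5\sqrt k$ calls (Theorem~\ref{thm:family}), while $o(\sqrt k)$ calls leave the risk at $2-o(1)$ times the Bayes risk (Theorem~\ref{thm:lower}). The decoder may be randomized, look up individual scores, and rescale the loss in each call.
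  \item We show that the obstruction persists without oracles. On the same metrics, achieving a factor $2-\varepsilon$ is NP-hard under randomized reductions, although scoring and inference take polynomial time (Theorem~\ref{thm:np}).
  \item We give a four-call calibrated link for every cube-free median metric (Theorem~\ref{thm:median}). No other median metric has a consistent decoder.
  \item We give a two-call link for every tree metric, and show that one call suffices only on paths (Theorem~\ref{thm:tree}).
\end{enumerate}

The hard instances have integer distances and three distinct score values.
Each hides a pair of outputs behind decoys that win every inference call except those made on the pair's own branch.

\paragraph{Related work.}
Finocchiaro, Frongillo, and Waggoner \citep{finocchiaro} construct calibrated links from embeddings, and Frongillo and Waggoner \citep{frongillo} prove linear regret bounds for consistent polyhedral surrogates.
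These results do not bound the number of inference calls.
Ramaswamy, Tewari, and Agarwal design other surrogates for tree distances \citep{rta15}.
They also decode the Crammer--Singer loss for classification with abstention from the two largest scores \citep{rta18}, which is the closest precedent for our tree link.
That link adapts Handler's double sweep for the center of a tree \citep{handler}.
Berg\'e and Habib \citep{berge} show that the usual sweep heuristics already miss the diameter of two-dimensional median graphs.
For cube-free median graphs, the Bayes-risk identity follows from the known pairing property \citep{mcmorris,beneteau}, and the grid structure of intervals that we use is also known; see \citep{kumabe}.
Our hard metrics are finite subsets of a square complex with the $\ell_\infty$ metric, a choice suggested by the ball-intersection theorems of Mai and Tang \citep{maitang} and Bowditch \citep{bowditch}.
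We prove the special case we need.
We know of no earlier lower bound on the inference cost of decoding an SSVM that has a calibrated link.

\section{Setting and inference calls}

For a distribution $q$ on $\Y$, put
\[
  R_q(v)=\sum_yq_yS_M(v,y),\qquad \ell_q(z)=\sum_yq_yL(z,y).
\]
As in \citep{feiluo}, their minima are $H_M(q)$ and $H_L(q)$, and their sets of minimizers are $\Vopt(q)$ and $\Bayes(q)$.
A decoder, or link, is a map $\psi:\R^{\Y}\to\Y$.
It is \emph{Fisher consistent} if $v\in\Vopt(q)$ implies $\psi(v)\in\Bayes(q)$.
It has \emph{comparison constant} $C$ if
\begin{equation}
  \ell_q(\psi(v))-H_L(q)\le C\bigl(R_q(v)-H_M(q)\bigr)
  \qquad\text{for all }q,v.
  \label{eq:comparison}
\end{equation}
This inequality implies calibration and Fisher consistency.

\subsection{Embedded metrics and mutual pairs}

Write $I(y,z)=\{x:L(y,x)+L(x,z)=L(y,z)\}$.
The \emph{common-geodesic condition} says that the three intervals of every triple have a common point.
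The metric is \emph{median} if that point is always unique.

The report $\phi(z)=-L(z,\cdot)$ satisfies $S_M(\phi(z),y)=2L(z,y)$ by the triangle inequality, so $H_M\le2H_L$.
We call $L$ \emph{embedded} if $H_M=2H_L$; this is equivalent to $S_M$ embedding $2L$ \citep{finocchiaro}.
If $z\in\argmax v$, then $L(z,y)\le S_M(v,y)$ for all $y$.
Hence, for every metric,
\begin{equation}
  \ell_q(z)\le2H_L(q)\qquad\bigl(v\in\Vopt(q),\ z\in\argmax v\bigr).
  \label{eq:factor-two}
\end{equation}

Given $v$, let
\[
  w(y)=\max_z\{L(y,z)+v_z\},\qquad\text{so that}\qquad S_M(v,y)=w(y)-v_y.
\]
An output attaining this maximum is a \emph{maximizer at $y$}.
Two outputs, possibly equal, form a \emph{mutual pair} if each is a maximizer at the other.
Mutual pairs exist: take any pair maximizing $L(y,z)+v_y+v_z$.

\begin{lemma}[Two-point certificate]
\label{lem:mutual}
Let $y,z$ be a mutual pair for $v$, and let $q=(\delta_y+\delta_z)/2$.
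Then $v\in\Vopt(q)$, $H_L(q)=L(y,z)/2$, and $\Bayes(q)=I(y,z)$.
\end{lemma}

\begin{proof}
Every report $v'$ satisfies $S_M(v',y)+S_M(v',z)\ge2L(y,z)$, as one sees by using each of the two outputs as the competitor of the other.
Equality holds for $v$.
The remaining claims follow from the triangle inequality.
\end{proof}

\subsection{The oracle model}

A decoder knows $L$ and has unlimited computing power, but learns about $v$ only through adaptive \emph{calls} of two kinds.
A \emph{lookup} at $y$ returns $v_y$.
An \emph{inference call} at $(y,\gamma)\in\Y\times\R$ returns an output
\[
  z\in\argmax_{z'\in\Y}\{\gamma L(y,z')+v_{z'}\}
\]
together with $v_z$.
Plain inference is the case $\gamma=0$, and loss-augmented inference is the case $\gamma=1$.
Ties are broken by a fixed total order on $\Y$, known to the decoder; our results hold for every such order.
The lower bounds allow all these calls.
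The links we construct use only loss-augmented calls.

\section{A family of embedded metrics}

\subsection{The construction}

Fix an integer $N\ge3$ and an even integer $h\ge4$, and put $r=2h-2$.
We use two trees with unit edges, each with a root denoted by $o$.
\begin{itemize}[leftmargin=2.2em]
  \item The tree $T$ has $N$ branches $T_1,\dots,T_N$ at the root. Branch $T_j$ is a stem of length $h-2$ that forks into two arms of length $h$, ending at leaves $x_j^+$ and $x_j^-$.
  \item The tree $U$ has $N$ branches $U_1,\dots,U_N$ at the root. Branch $U_j$ is a path of length $r$ ending at a leaf $u_j$.
\end{itemize}
Edges are regarded as real segments, and the root belongs to no branch.
Write $|\cdot|$ for the distance to the root.
In both trees, leaves have depth $r$ and every vertex of odd depth has exactly one child.

Let $X$ be the set of $(x,u)\in T\times U$ for which there is no $j$ with both $x\in T_j$ and $u\in U_j$.
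Put $\chi_j(x,u)=|x|\one[x\in T_j]-|u|\one[u\in U_j]$, and define
\[
  d\bigl((x,u),(x',u')\bigr)
  =\max\Bigl\{d_T(x,x'),\ d_U(u,u'),\ \max_j|\chi_j(x,u)-\chi_j(x',u')|\Bigr\}.
\]
This maximum of continuous pseudometrics separates points, so it is a metric on $X$.
The output space is
\[
  \Y_{N,h}=\bigl\{(x,u)\in X: x,u\text{ are vertices and }|x|\equiv|u|\pmod 2\bigr\},
\]
and $L$ is the restriction of $d$.
The trees have at most $3hN$ and $2hN$ vertices.
Each product $T_j\times U_l$ with $j\ne l$ contains $(3h-2)(h-1)$ outputs.
It follows that $k=|\Y_{N,h}|$ satisfies
\begin{equation}
  h^2N^2\le k\le6h^2N^2.
  \label{eq:size}
\end{equation}

The distance separates into its two coordinates.
Set $c(x,u)=|x|+|u|$ if $x\in T_j$ and $u\in U_j$ for some $j$, and $c(x,u)=0$ otherwise.
For $y=(x',u')$, let
\[
  F_y(x)=\max\{d_T(x,x'),c(x,u')\},\qquad
  G_y(u)=\max\{d_U(u,u'),c(x',u)\}.
\]
Then
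\begin{equation}
  d\bigl((x,u),y\bigr)=\max\{F_y(x),G_y(u)\}.
  \label{eq:separable}
\end{equation}
Indeed, the nonzero $c$-terms are exactly the differences between a positive and a negative value of some $\chi_j$ at the two points.
Every other difference of $\chi_j$ is bounded by $d_T(x,x')$ or by $d_U(u,u')$.

\subsection{The Bayes-risk identity and a calibrated link}

In this subsection $\Y=\Y_{N,h}$.
Call $f:\Y\to\R$ \emph{feasible} if $f(y)+f(z)\ge L(y,z)$ for all $y,z$.
Taking $y=z$ shows that feasible functions are nonnegative.

\begin{lemma}[Ball intersection]
\label{lem:balls}
For every feasible $f$ there is $p\in X$ with $d(p,y)\le f(y)$ for all $y\in\Y$.
\end{lemma}

\begin{proof}
Write $y=(x_y,u_y)$.
The closed balls in $T$ with centers $x_y$ and radii $f(y)$ intersect pairwise.
By the Helly property of subtrees, their intersection is a nonempty closed subtree.
Let $x$ be its point nearest to the root, and choose $u\in U$ in the same way.

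Suppose $x\in T_j$.
Moving $x$ toward the root immediately leaves one of the balls.
Hence some output $z$ has $x_z\in T_j$ and $f(z)=|x_z|-|x|$.
Every $y$ with $u_y\in U_j$ therefore satisfies
\begin{equation}
  f(y)\ge L(y,z)-f(z)\ge|u_y|+|x|.
  \label{eq:witness}
\end{equation}
Thus $F_y(x)\le f(y)$ for all $y$, and this also holds if $x=o$.
By symmetry, $G_y(u)\le f(y)$ for all $y$.

If both $x\in T_j$ and $u\in U_j$, the argument for $U$ gives an output $y$ with $u_y\in U_j$ and $f(y)=|u_y|-|u|$, contradicting \eqref{eq:witness}.
So $p=(x,u)$ lies in $X$, and \eqref{eq:separable} finishes the proof.
\end{proof}

\begin{lemma}[Three-point interpolation]
\label{lem:interpolation}
For every $p\in X$ there is a distribution $\pi$ on at most three outputs such that $d(p,y)=\sum_z\pi_zL(z,y)$ for all $y\in\Y$.
\end{lemma}

\begin{proof}
The point $p$ lies in the product of two closed edges, one from a branch $T_j$ and one from a branch $U_l$ with $l\ne j$.
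Parametrize these edges by $\xi,\eta\in[0,1]$, starting from their endpoints of even depth.
The proof uses only properties shared by the two trees, so we may assume $\xi\le\eta$ at $p$.
The vertex $\bar u$ at $\eta=1$ has degree two.
Extend $\eta$ to $[0,2]$ along its other edge.
Then $p$ belongs to the triangle
\[
  \Delta=\{(\xi,\eta):0\le\xi\le\eta\le2-\xi\}\subseteq X,
\]
whose corners $(0,0)$, $(1,1)$, $(0,2)$ are outputs.
We show that $d(\cdot,y)$ is affine on $\Delta$ for each $y=(x',u')\in\Y$.
The barycentric coordinates of $p$ then give $\pi$.
By continuity it suffices to work in the interior of $\Delta$, where $x\in T_j$ and $u\in U_l$.

If $u'\in U_j$, then $x'\notin T_j$ and $F_y(x)=|x|+\max\{|x'|,|u'|\}$.
Otherwise $F_y(x)=d_T(x,x')$.
In both cases $F_y=A\pm\xi$ for an integer $A\equiv|x'|\pmod2$.

Suppose $u'=\bar u$.
Then $x'$ has odd depth and lies outside $T_l$, so $G_y=|1-\eta|\le1-\xi\le F_y$.
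Thus $d(\cdot,y)=F_y$ is affine.

Suppose $u'\ne\bar u$.
The reasoning used for $F_y$ gives $G_y=B\pm\eta$ for an integer $B\equiv|u'|\pmod2$.
Hence $F_y-G_y$ is an even integer plus or minus one of $\eta-\xi$ and $\eta+\xi$.
Both quantities stay in $[0,2]$ on $\Delta$, so $F_y-G_y$ does not change sign.
The maximum in \eqref{eq:separable} is again affine.
\end{proof}

\begin{theorem}[The family is embedded]
\label{thm:family}
The metric on $\Y_{N,h}$ satisfies the common-geodesic condition and $H_M=2H_L$.
It has a link with comparison constant $3/2$ that makes at most $5\sqrt k$ loss-augmented calls.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:balls} and~\ref{lem:interpolation}, every feasible $f$ has a distribution $\pi$ on at most three outputs with
\begin{equation}
  \sum_z\pi_zL(z,y)\le f(y)\qquad(y\in\Y).
  \label{eq:domination}
\end{equation}
Given distinct $y_1,y_2,y_3$, solve $f(y_i)+f(y_j)=L(y_i,y_j)$ for $i\ne j$, and make $f$ large elsewhere.
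This $f$ is feasible.
By \eqref{eq:domination}, every point in the support of $\pi$ lies in all three intervals.

We next recover $w$ from the oracle.
By \eqref{eq:separable},
\[
  w(x,u)=\max\{W_T(x),W_U(u)\},\quad
  W_T(x)=\max_z\{F_z(x)+v_z\},\quad
  W_U(u)=\max_z\{G_z(u)+v_z\}.
\]
Suppose a call at $(x,u)$ returns $z$.
If $F_z(x)\ge G_z(u)$, then $W_T(x)=F_z(x)+v_z$, and we call $x$ \emph{settled}.
Otherwise the call determines $W_U(u)$ and settles $u$.
Make calls at outputs with two unsettled coordinates until none is left.
For each remaining unsettled vertex $x$ of $T$, all $u$ with $(x,u)\in\Y$ are now settled.
Make one call at $(x,u^*)$, where $u^*$ minimizes $W_U$ among them.
It determines $w(x,u)=\max\{w(x,u^*),W_U(u)\}$ for all these $u$.
Treat the unsettled vertices of $U$ likewise.
This determines $w$ with at most one call per tree vertex, hence with at most $5hN\le5\sqrt k$ calls.

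Now put $\bar v_z=\min_y\{w(y)-L(y,z)\}$ and $f=(w-\bar v)/2$.
Adding the inequalities $w(y)-\bar v_z\ge L(y,z)$ and $w(z)-\bar v_y\ge L(y,z)$ shows that $f$ is feasible.
Since $\bar v\ge v$, we have $2f\le S_M(v,\cdot)$.
So \eqref{eq:domination} gives, for all $q$,
\[
  0\le2\sum_z\pi_z\bigl(\ell_q(z)-H_L(q)\bigr)\le R_q(v)-2H_L(q).
\]
This proves $H_M=2H_L$.
Returning an output with $\pi_z\ge1/3$ gives \eqref{eq:comparison} with $C=3/2$.
\end{proof}

\section{Lower bounds on the cost of decoding}

\subsection{The hidden-pair obstruction}

In $\Y_{N,h}$, single out the \emph{center} $z_\circ=(o,o)$, the \emph{decoys} $g_j=(o,u_j)$, and the pairs $p_j^\pm=(x_j^\pm,o)$.
Let $v^0$ give score $0$ to the center and all decoys, and score $-r$ to every other output.
For $1\le i\le N$, obtain $v^i$ from $v^0$ by setting
\[
  v^i_{p_i^+}=v^i_{p_i^-}=-1,\qquad v^i_{g_i}=-r.
\]
Let $q^i$ be uniform on $\{p_i^+,p_i^-\}$.
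For $y=(x,u)$, write $\|y\|=L(y,z_\circ)=\max\{|x|,|u|\}$, which is at most $r$.

\begin{lemma}[An optimal pair and its decoys]
\label{lem:hidden}
For $1\le i\le N$, we have $v^i\in\Vopt(q^i)$ and $H_L(q^i)=h$.
For every output $y=(x,u)$ with $x\notin T_i$, there is $j\ne i$ such that
\begin{equation}
  L(y,z_\circ)\le r\le L(y,p_i^\pm)\le r+\|y\|=L(y,g_j).
  \label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
At $p_i^+$, the output $p_i^-$ has loss-augmented value $2h-1=r+1$.
The center and the decoys $g_j$ with $j\ne i$ have value $r$.
The output $p_i^+$ itself has value $-1$.
Every other output has score $-r$ and distance at most $2r$, hence value at most $r$.
By symmetry, $p_i^+,p_i^-$ is a mutual pair, and Lemma~\ref{lem:mutual} gives the first claim.

If $x\notin T_i$, then $L(y,p_i^\pm)\ge d_T(x,x_i^\pm)\ge r$.
The upper bound $r+\|y\|$ is the triangle inequality through $z_\circ$, and it applies to the decoys as well.
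If $x\ne o$, take $j$ with $x\in T_j$; then $u\notin U_j$.
If $x=o$, take any $j\ne i$ with $u\notin U_j$, which is possible because $N\ge3$.
In both cases \eqref{eq:separable} gives $L(y,g_j)\ge\max\{|x|+r,|u|+r\}$.
\end{proof}

\begin{theorem}[Inference lower bound]
\label{thm:lower}
Let $\psi$ be a randomized decoder on $\Y_{N,h}$ that makes at most $m$ calls in expectation on every report.
Then there are $q$ and $v\in\Vopt(q)$ with $H_L(q)>0$ and
\[
  \mathbb E\,\ell_q(\psi(v))\ge\left(2-\frac2h-\frac{2m+1}{N}\right)H_L(q).
\]
\end{theorem}

\begin{proof}
Fix the random bits, and run the decoder on $v^0$.
Mark an index $i$ if
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
  \item some call is made at an output with first coordinate in $T_i$;
  \item $g_i$ is looked up or is returned by an inference call; or
  \item the final prediction has first coordinate in $T_i$.
\end{enumerate}
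Each call marks at most two indices, and the prediction marks at most one.

Let $i$ be unmarked.
We claim that every call of this run receives the same answer under $v^i$.
The lookups avoid $g_i$ and $p_i^\pm$, so their answers agree.
Consider an inference call at $(y,\gamma)$, to which \eqref{eq:sandwich} applies.
Under both reports, $z_\circ$ and $g_j$ have score zero while $p_i^\pm$ have negative scores.
Therefore $g_j$ strictly beats $p_i^\pm$ if $\gamma\ge0$, and $z_\circ$ strictly beats them if $\gamma\le0$.
The only other difference between the reports is the lowered score of $g_i$, which was not the returned output.
Thus the first maximizer in the tie-breaking order is unchanged, and so is its score.

By induction on the calls, the decoder makes the same prediction on $v^i$ as on $v^0$.
By (iii) and \eqref{eq:sandwich}, its risk under $q^i$ is at least $r=(2-2/h)H_L(q^i)$.
For a marked index, the risk is at least $H_L(q^i)$.
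The expected number of marked indices is at most $2m+1$, so
\[
  \frac1N\sum_{i=1}^N\frac{\mathbb E\,\ell_{q^i}(\psi(v^i))}{H_L(q^i)}
  \ge2-\frac2h-\frac{2m+1}{N}.
\]
Some $i$ attains at least this average.
\end{proof}

\begin{corollary}[The square-root threshold]
\label{cor:threshold}
Let $m(k)=o(\sqrt k)$ and $\varepsilon>0$.
There are arbitrarily large embedded metrics satisfying the common-geodesic condition on which every randomized decoder with $m(k)$ calls has expected risk at least $(2-\varepsilon)H_L(q)$ for some $q$ with $H_L(q)>0$ and some $v\in\Vopt(q)$.
On $\Y_{N,4}$, the least number of calls of a Fisher consistent decoder is $\Theta(\sqrt k)$.
\end{corollary}

\begin{proof}
Fix an even $h\ge\max\{4,4/\varepsilon\}$ and let $N\to\infty$.
By \eqref{eq:size}, $m(k)/N\to0$, so Theorems~\ref{thm:family} and~\ref{thm:lower} give the first claim.
For $h=4$, consistency forces $2m+1\ge N/2\ge\sqrt k/20$, and $5\sqrt k$ calls suffice.
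\end{proof}

By \eqref{eq:factor-two}, the factor two cannot be increased for any metric.
Restricting to full support does not restore a regret bound either.
Suppose $2/h+(2m+1)/N<1$, and mix the hard distribution with a vanishing amount of the uniform distribution.
By continuity, the surrogate regret of the hard report tends to zero while the decoder's target regret stays bounded away from zero.

\subsection{Hardness without oracles}

Take $N=2^n$ with $n\ge2$, and keep $h$ fixed.
Outputs then have $O(n)$ bits, and $L$ is computable in polynomial time.
Say that a report is \emph{given by circuits} if the input consists of three Boolean circuits: one for $y\mapsto v_y$, one producing an element of $\argmax v$, and one mapping each $y$ to a maximizer at $y$.

\begin{theorem}[Easy inference and hard decoding]
\label{thm:np}
Fix $\varepsilon\in(0,1]$ and an even $h\ge4/\varepsilon$.
Suppose a randomized polynomial-time algorithm $\psi$ takes a report $v$ on $\Y_{2^n,h}$, given by circuits, and achieves
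\[
  \mathbb E\,\ell_q(\psi(v))\le(2-\varepsilon)H_L(q)
  \qquad\text{whenever }v\in\Vopt(q).
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Identify branch indices with assignments to $n$ Boolean variables.
Let $\Phi$ be a formula with exactly one satisfying assignment $i$.
We build circuits for $v^i$ from $\Phi$ without knowing $i$.
A score requires at most one evaluation of $\Phi$, and plain inference returns $z_\circ$.
For loss-augmented inference at $y=(x,u)$, return the best of
\[
  z_\circ,\ g_1,\ g_2,\ g_3,\qquad\text{together with } g_j,\ p_j^+,\ p_j^-\text{ if }x\in T_j.
\]
This list contains a maximizer.
If $x\notin T_i$, it contains a decoy as in \eqref{eq:sandwich}, whose value $r+\|y\|$ is the largest possible.
If $x\in T_i$, it contains $p_i^\pm$, and $z_\circ$ is at least as good as every output of score $-r$.
In that case a decoy $g_l$ with $l\ne i$ has value $\max\{|x|,d_U(u,u_l)\}$.
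This value is largest when $u\notin U_l$, and some $l\in\{1,2,3\}\setminus\{i\}$ has that property.

Let $P$ be the probability that the algorithm returns an output with first coordinate in $T_i$.
By Lemma~\ref{lem:hidden}, its expected risk under $q^i$ is at least $(2-2/h-P)H_L(q^i)$.
Hence $P\ge\varepsilon/2$.
Read off the branch index of the prediction, and accept if it satisfies $\Phi$.
With the running time capped by the polynomial bound, this procedure never accepts an unsatisfiable formula and accepts a uniquely satisfiable one with probability at least $\varepsilon/2$.
By the theorem of Valiant and Vazirani \citep{vv}, the existence of such a procedure implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Constant-call links for median metrics}

We use the following standard description of a finite median metric \citep{vandevel,bandeltchepoi}.
A set is convex if it contains the interval between any two of its points.
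A \emph{wall} is a partition of $\Y$ into two nonempty convex sets, called halfspaces.
Walls have positive weights $\mu$, and $L(y,z)$ is the total weight of the walls separating $y$ from $z$.
One can pass from $y$ to $z$ through outputs by crossing these walls one at a time.
Pairwise intersecting halfspaces have a common point (the Helly property).

Two walls \emph{cross} if all four intersections of their halfspaces are nonempty.
Three pairwise crossing walls span a \emph{cube}, that is, eight outputs separated by those walls only.
The metric is \emph{cube-free} if there are no three such walls.
In a tree metric, meaning the path metric of a positively weighted tree with vertex set $\Y$, no two walls cross.

\begin{proposition}[Cubes exclude every decoder]
\label{prop:cube}
A median metric that is not cube-free has no Fisher consistent decoder.
\end{proposition}

\begin{proof}
Label a cube by $\{0,1\}^3$ so that the third wall is a lightest one.
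Give score zero to $000,110,101,011$ and a sufficiently negative score to all other outputs.
Both $000,110$ and $101,011$ are mutual pairs.
By Lemma~\ref{lem:mutual}, a consistent prediction lies in both of their intervals.
These intervals are on opposite sides of the third wall.
\end{proof}

From now on $L$ is a cube-free median metric.

\subsection{Coordinates from a mutual pair}

Fix a report $v$ and a mutual pair $a,b$.
Put
\[
  \sigma=\tfrac12\bigl(L(a,b)+v_b-v_a\bigr).
\]
Since $w(a)\ge v_a$ and $w(b)\ge v_b$, we have $0\le\sigma\le L(a,b)$.
Shift all scores so that $v_a=-\sigma$ and $v_b=\sigma-L(a,b)$.
A decoder that knows $v_a$ and $v_b$ can perform this shift.

Two halfspaces containing $b$ but not $a$ are nested unless their walls cross.
By Dilworth's theorem, these halfspaces can be partitioned into two chains, possibly empty.
Let $\alpha_y$ and $\beta_y$ be the total weights of the members of the first and second chain that contain $y$.
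Let $e_{yz}$ be the total weight of the walls separating $\{y,z\}$ from $\{a,b\}$, and put $e_y=e_{yy}$.
Define
\[
  s_y=\alpha_y+\beta_y-\sigma,\qquad t_y=\alpha_y-\beta_y,\qquad \tilde v_y=v_y+e_y.
\]
Since $|\alpha_y-\alpha_z|+|\beta_y-\beta_z|=\max\{|s_y-s_z|,|t_y-t_z|\}$, counting walls gives
\begin{equation}
  L(y,z)+v_z=e_y+\max\{|s_y-s_z|,|t_y-t_z|\}+\tilde v_z-2e_{yz}.
  \label{eq:value}
\end{equation}
Finally, set
\begin{align*}
  \tau_+&=\max_y\{t_y-|s_y|\},&
  \tau_1&=\min\Bigl\{\tau_+,\ \min_z(t_z-\tilde v_z)\Bigr\},\\
  \tau_-&=\min_y\{t_y+|s_y|\},&
  \tau_2&=\max\Bigl\{\tau_-,\ \max_z(t_z+\tilde v_z)\Bigr\}.
\end{align*}
Let $y^+$ and $y^-$ attain $\tau_+$ and $\tau_-$.
These two outputs depend on $v$ only through $a$, $b$, and $\sigma$.

\begin{lemma}[Normal form for inference]
\label{lem:normal}
Both $\tau_1$ and $\tau_2$ lie in $[\tau_-,\tau_+]$, and every output $y$ satisfies
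\begin{align}
  w(y)-e_y&=\max\{|s_y|,\ t_y-\tau_1,\ \tau_2-t_y\},\label{eq:normal-w}\\
  -\tilde v_y&\ge\max\{|s_y|,\ \tau_1-t_y,\ t_y-\tau_2\}.\label{eq:normal-v}
\end{align}
Moreover, some set of at most four outputs contains a maximizer at every $y$.
\end{lemma}

\begin{proof}
We have $L(a,z)=e_z+s_z+\sigma$ and $L(b,z)=e_z-s_z+L(a,b)-\sigma$.
Since $w(a)=\sigma$ and $w(b)=L(a,b)-\sigma$, it follows that $\tilde v_z\le-|s_z|$ for all $z$.
Together with the definitions of $\tau_1$ and $\tau_2$, this proves \eqref{eq:normal-v}.

Next we show $\tau_-\le\tau_+$.
If $a=b$, both are zero.
Otherwise pass from $a$ to $b$ one wall at a time, and choose consecutive outputs $y,z$ with $s_y\le0\le s_z$.
If their wall is in the first chain, then $\tau_-\le t_y-s_y=t_z-s_z\le\tau_+$.
If it is in the second, then $\tau_-\le t_z+s_z=t_y+s_y\le\tau_+$.
The bound $\tilde v_z\le-|s_z|$ now places $\tau_1$ and $\tau_2$ in $[\tau_-,\tau_+]$.

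The loss-augmented values of $a$ and $b$ at $y$ are $e_y+s_y$ and $e_y-s_y$.
For every $z$, we have $|s_y-s_z|+\tilde v_z\le|s_y|$.
So by \eqref{eq:value}, $z$ can beat both $a$ and $b$ only if
\[
  |t_y-t_z|+\tilde v_z>|s_y|.
\]
When this holds, $|t_y-t_z|>|s_y-s_z|$, so $\alpha_y-\alpha_z$ and $\beta_y-\beta_z$ have opposite signs.
One wall then separates $\{a,y\}$ from $\{b,z\}$, and another separates $\{a,z\}$ from $\{b,y\}$.
These two walls cross, and a wall separating $\{a,b\}$ from $\{y,z\}$ would cross both.
Hence $e_{yz}=0$, and the value of $z$ is exactly $e_y+|t_y-t_z|+\tilde v_z$.
We conclude that
\[
  w(y)-e_y=\max\Bigl\{|s_y|,\ \max_z\bigl(|t_y-t_z|+\tilde v_z\bigr)\Bigr\}.
\]
This is \eqref{eq:normal-w}, because $t_y-\tau_+\le|s_y|$ and $\tau_--t_y\le|s_y|$.
The same calculation shows that $w(y)$ is attained by $a$, by $b$, by a fixed minimizer of $t_z-\tilde v_z$, or by a fixed maximizer of $t_z+\tilde v_z$.
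\end{proof}

For $\tau\in[\tau_-,\tau_+]$, define
\[
  \rho_\tau(y)=e_y+\max\{|s_y|,|t_y-\tau|\},\qquad
  E_q(\tau)=\sum_yq_y\rho_\tau(y)-H_L(q).
\]

\begin{lemma}[Rounding]
\label{lem:rounding}
For each $\tau\in[\tau_-,\tau_+]$ there is an output $\hat y(\tau)$, determined by $a,b,\sigma,\tau$, such that
$\ell_q(\hat y(\tau))-H_L(q)\le2E_q(\tau)$ for all $q$.
In particular, $E_q(\tau)\ge0$.
\end{lemma}

\begin{proof}
Put $\alpha^*=(\sigma+\tau)/2$ and $\beta^*=(\sigma-\tau)/2$, so that $\rho_\tau(y)=e_y+|\alpha_y-\alpha^*|+|\beta_y-\beta^*|$.
Represent each wall by its halfspace $K$ not containing $a$.
List the first chain as $K_1\supset K_2\supset\cdots$, and let $\theta_{K_i}$ be the point of $[0,1]$ nearest to
\[
  \frac{\alpha^*-\sum_{j<i}\mu_{K_j}}{\mu_{K_i}}.
\]
Define $\theta$ on the second chain in the same way from $\beta^*$, and put $\theta_K=0$ on all other walls.
Then
\begin{equation}
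  \sum_K\mu_K\,|\theta_K-\one[y\in K]|\le\rho_\tau(y).
  \label{eq:fractional}
\end{equation}

Select $K$ if $\theta_K>1/2$, and select its complement otherwise.
We check that the selected halfspaces intersect pairwise.
Each contains $a$ or $b$, and those from walls outside the chains contain both.
It remains to consider a selected chain member $K$ and the selected complement of a chain member $K'$.
If they come from the same chain, then $K\supsetneq K'$, so they intersect.
Suppose $K$ is in the first chain and $K'$ in the second.
The inequality $t_{y^+}-|s_{y^+}|\ge\tau$ gives $\alpha_{y^+}\ge\alpha^*$ and $\beta_{y^+}\le\beta^*$.
Since $\theta_K>0$ and $\theta_{K'}<1$, this yields $y^+\in K\setminus K'$.
With the chains exchanged, $y^-\in K\setminus K'$.
By the Helly property, an output $\hat y(\tau)$ lies in all selected halfspaces.

Halfspaces of $q$-mass greater than $1/2$ also intersect pairwise, so
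\[
  H_L(q)=\sum_K\mu_K\min\{q(K),1-q(K)\}.
\]
For each $K$, the function
\[
  \theta\longmapsto\sum_yq_y|\theta-\one[y\in K]|-\min\{q(K),1-q(K)\}
\]
is affine and nonnegative on $[0,1]$.
Rounding $\theta$ to a nearest endpoint therefore at most doubles it.
Sum with weights $\mu_K$ and apply \eqref{eq:fractional}.
\end{proof}

\begin{lemma}[Surrogate regret]
\label{lem:regret}
We have $H_M=2H_L$, and for every $q$,
\[
  R_q(v)-H_M(q)\ge E_q\Bigl(\frac{\tau_1+\tau_2}{2}\Bigr)+\frac12E_q(\tau_1)+\frac12E_q(\tau_2).
\]
\end{lemma}

\begin{proof}
Fix $y$, and put $\xi=t_y-\tau_1$, $\eta=t_y-\tau_2$, and $\kappa(\zeta)=\max\{|s_y|,|\zeta|\}$.
Adding \eqref{eq:normal-w} and \eqref{eq:normal-v} gives
\[
  S_M(v,y)-2e_y\ge\max\{|s_y|,\xi,-\eta\}+\max\{|s_y|,-\xi,\eta\}.
\]
We claim that the right side is at least $\kappa(\frac{\xi+\eta}2)+\frac12\kappa(\xi)+\frac12\kappa(\eta)$.
If $\xi\eta\ge0$, it equals $\kappa(\xi)+\kappa(\eta)$, and the claim is convexity of $\kappa$.
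If $\xi\eta<0$, assume by symmetry that $|\xi|\ge|\eta|$.
The right side is then $|s_y|+\kappa(\xi)$, so we need
\[
  \max\Bigl\{|s_y|,\frac{|\xi|-|\eta|}2\Bigr\}\le|s_y|+\frac{\kappa(\xi)-\kappa(\eta)}2.
\]
This follows from $\kappa(\xi)\ge\kappa(\eta)$, $\kappa(\xi)\ge|\xi|$, and $\kappa(\eta)\le|s_y|+|\eta|$.

Thus $S_M(v,\cdot)\ge\rho_{(\tau_1+\tau_2)/2}+\frac12\rho_{\tau_1}+\frac12\rho_{\tau_2}$.
Averaging over $q$ proves the stated inequality with $2H_L$ in place of $H_M$.
Its right side is nonnegative by Lemma~\ref{lem:rounding}, and $v$ was arbitrary, so $H_M=2H_L$.
\end{proof}

\subsection{Four calls for median metrics and two for trees}

Put $\lambda(y)=w(y)+v_y$.
If $z$ is a maximizer at $y$, then
\begin{equation}
  \lambda(y)=L(y,z)+v_y+v_z\le\lambda(z),
  \label{eq:monotone}
\end{equation}
with equality exactly when $y,z$ is a mutual pair.
A \emph{sweep} starts at an arbitrary output $z_0$ and takes $z_{i+1}$ to be the answer to a loss-augmented call at $z_i$.
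After $i+1$ calls, the decoder knows $\lambda(z_1)\le\dots\le\lambda(z_i)$.

\begin{theorem}[Four-call link]
\label{thm:median}
Every cube-free median metric has a link with comparison constant $4$ that makes at most four loss-augmented calls.
Consequently, a median metric has a Fisher consistent decoder if and only if it has one with four calls.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:rounding} and~\ref{lem:regret}, both $\hat y(\tau_1)$ and $\hat y(\tau_2)$ satisfy \eqref{eq:comparison} with $C=4$.
It is enough to find a mutual pair, its two scores, and one of $\tau_1,\tau_2$.
Observe that $t_{y^+}-\tau_1\ge|s_{y^+}|$ and $\tau_2-t_{y^+}\le0$, so \eqref{eq:normal-w} gives
\begin{equation}
  \tau_1=e_{y^+}+t_{y^+}-w(y^+).
  \label{eq:read}
\end{equation}

Make three calls of a sweep.
If $\lambda(z_1)=\lambda(z_2)$, then $z_1,z_2$ is a mutual pair.
Make the fourth call at $y^+$ and use \eqref{eq:read}.
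Otherwise make the fourth call at $z_3$.
Two cases remain.

First suppose $\lambda(z_1)<\lambda(z_2)=\lambda(z_3)$.
Take $(a,b)=(z_2,z_3)$, and write $y=z_0$ and $z=z_1$.
After the shift of scores $\lambda(a)=0$, so \eqref{eq:normal-w} gives $|s_z|+\tilde v_z\le\lambda(z)<0$.
Hence
\[
  |s_y-s_z|+\tilde v_z<|s_y|\le w(y)-e_y.
\]
Since $z$ is a maximizer at $y$, \eqref{eq:value} forces $w(y)-e_y\le|t_y-t_z|+\tilde v_z$.
If $t_y\ge t_z$, then \eqref{eq:normal-w} and \eqref{eq:normal-v} yield
\[
  t_y-\tau_1\le w(y)-e_y\le t_y-t_z+\tilde v_z\le t_y-\tau_1,
\]
so $\tau_1=t_z-\tilde v_z$.
If $t_y<t_z$, the same argument gives $\tau_2=t_z+\tilde v_z$.
The first call has therefore already supplied the missing number.

Now suppose $\lambda(z_1)<\lambda(z_2)<\lambda(z_3)$.
We claim that $Z=\{z_1,\dots,z_4\}$ contains a maximizer at every output.
If some member of $Z$ is a maximizer at itself, the triangle inequality makes it a maximizer everywhere.
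Assume that none is, and that the claim fails at an output $y_5$.
Let $z_5$ be a maximizer at $y_5$, and put $y_i=z_{i-1}$ for $1\le i\le4$.
For $1\le i\le5$, the output $z_i$ is a maximizer at $y_i$.
By \eqref{eq:monotone} and our assumptions, no $z_j$ with $1\le j<i$ is.
In particular, $z_1,\dots,z_5$ are distinct.
Add $2^{-i}\delta$ to the score of each $z_i$.
For small $\delta>0$, each $z_i$ becomes the unique maximizer at $y_i$.
This contradicts the last assertion of Lemma~\ref{lem:normal} for the perturbed report.

So in this case the decoder knows all of $w$.
A pair maximizing $L(a,b)+v_a+v_b$ over $Z\times Z$ is mutual, and \eqref{eq:read} needs no further call.
The final sentence of the theorem follows from Proposition~\ref{prop:cube}.
\end{proof}

\begin{theorem}[Exact call complexity of tree metrics]
\label{thm:tree}
On a tree metric, let $a=z_1$ and $b=z_2$ be the first two answers of a sweep.
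Return the vertex nearest to the point at distance
\[
  \tfrac12\bigl(L(a,b)+v_b-v_a\bigr)
\]
from $a$ on the path to $b$, breaking a tie toward $a$.
This link has comparison constant $1$.
A deterministic Fisher consistent decoder with at most one call exists if and only if the tree is a path.
\end{theorem}

\begin{proof}
First take coordinates from an arbitrary mutual pair.
No walls cross, so we may take the second chain to be empty.
Then $t=s+\sigma$ and $\tau_-=\tau_+=\sigma$, so $\tau_1=\tau_2=\sigma$ and $w(y)=e_y+|s_y|$.
If $z$ is a maximizer at some $y$, then \eqref{eq:value} gives $|s_y|\le|s_y-s_z|+\tilde v_z$.
With \eqref{eq:normal-v}, this implies $\tilde v_z=-|s_z|$, that is, $\lambda(z)=0$.
Hence $\lambda(z_1)=\lambda(z_2)$, and $z_1,z_2$ is a mutual pair.

In the coordinates of this pair, the stated prediction is $\hat y(\sigma)$.
Lemmas~\ref{lem:rounding} and~\ref{lem:regret} give
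\[
  \ell_q(\hat y(\sigma))-H_L(q)\le2E_q(\sigma)\le R_q(v)-H_M(q).
\]

On a path, one plain inference call is consistent by \citep[Theorem~3.3]{feiluo}.
Suppose the tree has a vertex with three neighbors $y_1,y_2,y_3$ at distances $r_1,r_2,r_3$.
One lookup cannot suffice: $\phi(y_1)$ and $\phi(y_2)$ can be shifted to agree at any given coordinate, but must be decoded to $y_1$ and $y_2$.

Consider instead a single inference call $(y,\gamma)$.
Give $y_i$ the score $-r_i$ and all other outputs the score $-M$, with $M$ large in terms of $\gamma$ and $L$.
By the tripod argument of \citep[Theorem~3.1]{feiluo}, this report is optimal at the uniform distribution on $y_1,y_2,y_3$, and no $y_i$ is Bayes there.
The call returns some $y_i$.
Lowering the scores of the other two neighbors to $-M$ leaves the answer unchanged.
For the new report, $y_i$ forms a mutual pair with itself, so Lemma~\ref{lem:mutual} forces the prediction $y_i$.
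The decoder is therefore wrong on one of the two reports.
\end{proof}

\section{Discussion}

The failure of argmax found by Fei and Luo can be cheap or expensive to repair.
On a branching tree it costs one extra inference call.
On median metrics four calls suffice whenever repair is possible.
On general embedded metrics, $o(\sqrt k)$ calls do not improve the factor two that argmax already guarantees.
Thus the common-geodesic condition, equality of Bayes risks, a linear regret bound, and tractable inference can all hold while consistent prediction remains intractable.

Three questions are left open.
First, the order $\sqrt k$ is exact for our family, but for the worst embedded metric we have only this lower bound and the trivial upper bound of $k$ lookups.
Second, the optimal number of calls for cube-free median metrics lies between two and four.
Third, our hard reports are exact minimizers at distributions supported on two outputs, and arbitrarily good approximate minimizers at full-support distributions.
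We do not know whether exact minimizers at full-support distributions can be equally hard to decode.

\begin{thebibliography}{99}

\bibitem{bandeltchepoi}
H.-J. Bandelt and V.~Chepoi.
Metric graph theory and geometry: a survey.
\emph{Contemporary Mathematics}, 453, 2008.

\bibitem{beneteau}
L.~B\'en\'eteau, J.~Chalopin, V.~Chepoi, and Y.~Vax\`es.
ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians.
arXiv:2206.03587, 2022.

\bibitem{berge}
P.~Berg\'e and M.~Habib.
Diameter, radius and all eccentricities in linear time for constant-dimension median graphs.
arXiv:2105.12150, 2021.

\bibitem{bowditch}
B.~H. Bowditch.
Median and injective metric spaces.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 168, 2020.

\bibitem{feiluo}
J.~Fei and J.~Luo.
Common geodesics do not guarantee Fisher consistency of the structured SVM: minimal counterexamples and a tree-metric classification.
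arXiv:2608.27203, 2026.

\bibitem{finocchiaro}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
An embedding framework for the design and analysis of consistent polyhedral surrogates.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2206.14707.

\bibitem{frongillo}
R.~Frongillo and B.~Waggoner.
Surrogate regret bounds for polyhedral losses.
In \emph{NeurIPS}, 2021. arXiv:2110.14031.

\bibitem{handler}
G.~Y. Handler.
Minimax location of a facility in an undirected tree graph.
\emph{Transportation Science}, 7, 1973.

\bibitem{kumabe}
S.~Kumabe.
Interval query problem on cube-free median graphs.
arXiv:2010.05652, 2020.

\bibitem{maitang}
J.-H. Mai and Y.~Tang.
An injective metrization for collapsible polyhedra.
\emph{Proceedings of the American Mathematical Society}, 88, 1983.

\bibitem{mcmorris}
F.~R. McMorris, H.~M. Mulder, and F.~S. Roberts.
The median procedure on median graphs.
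\emph{Discrete Applied Mathematics}, 84, 1998.

\bibitem{nowak}
A.~Nowak-Vila, A.~Rudi, and F.~Bach.
On the consistency of max-margin losses.
In \emph{AISTATS}, 2022. arXiv:2105.15069.

\bibitem{rta15}
H.~G. Ramaswamy, A.~Tewari, and S.~Agarwal.
Convex calibrated surrogates for hierarchical classification.
In \emph{ICML}, 2015.

\bibitem{rta18}
H.~G. Ramaswamy, A.~Tewari, and S.~Agarwal.
Consistent algorithms for multiclass classification with an abstain option.
\emph{Electronic Journal of Statistics}, 12, 2018.

\bibitem{taskar}
B.~Taskar, C.~Guestrin, and D.~Koller.
Max-margin Markov networks.
In \emph{Advances in Neural Information Processing Systems 16}, 2004.

\bibitem{tsochantaridis}
I.~Tsochantaridis, T.~Joachims, T.~Hofmann, and Y.~Altun.
Large margin methods for structured and interdependent output variables.
\emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem{vv}
L.~G. Valiant and V.~V. Vazirani.
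NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47, 1986.

\bibitem{vandevel}
M.~van de Vel.
\emph{Theory of Convex Structures}.
North-Holland, 1993.

\end{thebibliography}

\end{document}
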